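# A phase transition in the posterior distribution of the Pitman–Yor multinomial process

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pitman–Yor multinomial process is a tractable finite-dimensional prior, and large values of its discount parameter $\sigma$ are recommended for robustness. Its two closest relatives, the Dirichlet multinomial and the Pitman–Yor process, have posterior distributions that concentrate whatever the data, and predictions that no single observation can move appreciably. Here we ask whether it shares these properties, uniformly in the number of atoms. We obtain an exact dichotomy, decided by the log-concavity of a sequence of polynomials. For $\sigma\le4/5$, posterior variances and the influence of one observation are of order $1/n$ in the worst case, and the Gibbs sampler for the latent variables has polynomial relaxation time. For $\sigma\ge13/14$ all three properties fail. At every large sample size there are data for which the posterior splits into separated parts, one further observation changes the prediction by a fixed amount, and the relaxation time is exponential. The transition is also visible in samples from a uniform distribution, where inference depends discontinuously on the number of atoms.

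## 1 Introduction

Priors on a simplex of large dimension $H$ are used in mixture modeling, species sampling and language modeling, with $H$ often chosen as a generous upper bound. The Pitman–Yor multinomial process of Lijoi et al. (2019) is a Pitman–Yor process, with parameters $\sigma\in(0,1)$ and $\alpha>-\sigma$, whose baseline measure is uniform on $H$ atoms. It reduces to the Dirichlet multinomial process as $\sigma\to0$ and to the usual Pitman–Yor process as $H\to\infty$. Its authors give an explicit posterior representation and illustrate the robustness gained by taking $\sigma$ as large as $0.8$ or $0.9$.

Both limiting priors have an elementary stability property. If $\tilde p$ is either of them, the atoms being fixed in the Dirichlet case, then for every sample $\theta^{(n+1)}=(\theta_1,\dots,\theta_{n+1})$ and every set $A$

$$
\mathrm{var}\{\tilde p(A)\mid\theta^{(n)}\}\le\frac1{4(\alpha+n+1)},\qquad
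\big|E\{\tilde p(A)\mid\theta^{(n+1)}\}-E\{\tilde p(A)\mid\theta^{(n)}\}\big|\le\frac1{\alpha+n+1}.\tag{1}
$$

Does the prior that interpolates between them behave in the same way? Its posterior is a mixture over latent variables, and (1) gives no control of the uncertainty that these carry. We show that (1) remains true, up to a constant free of $H$ and of the data, when $\sigma\le4/5$. When $\sigma\ge13/14$, neither quantity in (1) even tends to zero in the worst case. For every $\sigma$, one criterion decides whether they tend to zero, and the same criterion separates polynomial from exponential relaxation times of the Gibbs sampler.

Posterior concentration that is uniform over multinomial data goes back to Diaconis and Freedman (1990), who keep the number of cells fixed. The effect found here arises when $H$ grows in proportion to $n$. It is also outside the scope of the asymptotic theory of James (2008) and Franssen and van der Vaart (2022), where the baseline measure is diffuse.

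The closest analytical results concern positive stable laws. Simon (2011) proved that the logarithm of a $\sigma$-stable variable has a log-concave density if and only if $\sigma\le1/2$. By Prékopa's theorem, this makes the logarithm of the latent variable $V$ of Section 2 log-concave in that range. Ferreira and Simon (2024) studied the log-concavity of Wright functions, which include the large-count limit of our polynomials, and showed that the Mittag-Leffler density is log-concave if and only if $\sigma\le0.7716\ldots$. Our results treat all finite counts, and they place the posterior transition strictly beyond both values. The mechanism is that of a first-order transition in a mean-field spin system (Ellis and Newman, 1978).

## 2 Latent variables and regular discount parameters

Fix $\sigma\in(0,1)$ and $\alpha>-\sigma$, and set $\varepsilon=1-\sigma$ and $\beta=\alpha/\sigma$. The weights $(\pi_1,\dots,\pi_H)$ of the process follow the ratio-stable law $\mathrm{RS}(\sigma,\alpha;1/H,\dots,1/H)$. This is the law of the masses that a Pitman–Yor process gives to $H$ sets of equal baseline probability. We observe $n\ge1$ draws from the weights, with cell counts $\mathbf n=(n_1,\dots,n_H)$, of which $k$ are positive. Probabilities and moments are conditional on $\mathbf n$ unless otherwise stated. For $B\subseteq\{1,\dots,H\}$ we write $\pi_B=\sum_{h\in B}\pi_h$, and similarly for other vectors.

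The generalized factorial coefficients are defined by $\mathscr C(0,l)=I(l=0)$ and

$$
\mathscr C(m+1,l)=(m-\sigma l)\,\mathscr C(m,l)+\sigma\,\mathscr C(m,l-1).\tag{2}
$$

For $m\ge1$ they are positive when $1\le l\le m$ and zero otherwise. Let $Q_m(c)=\sum_l\mathscr C(m,l)c^l$.

We use the following representation from Lijoi et al. (2019, Section 4). Let $\ell=(\ell_1,\dots,\ell_H)$, with sum $L\in[k,n]$, have distribution

$$
\mathrm{pr}(\ell)\propto\Gamma(\beta+L)\prod_{h=1}^H\mathscr C(n_h,\ell_h)H^{-\ell_h}.\tag{3}
$$

Given $\ell$, the posterior weights are $\pi_h=W_h+W_0R_h$, where $W$ and $R$ are independent and

$$
\begin{aligned}
(W_0,\dots,W_H)&\sim\mathrm{Dir}(\alpha+\sigma L,\,n_1-\sigma\ell_1,\dots,n_H-\sigma\ell_H),\\
R&\sim\mathrm{RS}(\sigma,\alpha+\sigma L;1/H,\dots,1/H).
\end{aligned}\tag{4}
$$

If $V\mid\ell\sim\mathrm{Ga}(\beta+L,1)$, then $V$ has density

$$
f(v)\propto v^{\beta-1}e^{-v}\prod_{h=1}^HQ_{n_h}(v/H).\tag{5}
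$$

Given $V$, the $\ell_h$ are independent, with probabilities proportional to $\mathscr C(n_h,l)(V/H)^l$.

Let $\mu_m(c)$ and $\tau_m(c)$ be the mean and variance of the law proportional to $\mathscr C(m,l)c^l$. Differentiation gives

$$
d_m(c):=\mu_m(c)-\tau_m(c)=-c^2(\log Q_m)''(c).
$$

**Definition 1.** The discount parameter $\sigma$ is *regular* if every $Q_m$ is log-concave on $(0,\infty)$, that is, if $d_m(c)\ge0$ for all $m\ge1$ and $c>0$. Otherwise it is *irregular*.

Regularity does not involve $\alpha$. It says that, given $V$, no latent count is overdispersed relative to a Poisson variable.

## 3 Concentration, influence and mixing

The counterparts of the two quantities in (1) are

$$
\mathcal V_n=\sup\mathrm{var}(\pi_B\mid\mathbf n),\qquad
\mathcal I_n=\sup\big|E(\pi_B\mid\mathbf n+e_i)-E(\pi_B\mid\mathbf n)\big|.
$$

Here $e_i$ adds one observation to cell $i$. The suprema run over all $H$, all counts with total $n$, and all $B$ and $i$.

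We also consider the Gibbs sampler for (3) that picks an occupied cell $h$ at random and redraws $\ell_h$ given the other coordinates $\ell_{-h}$. Its relaxation time, or inverse spectral gap, is the least $T$ such that, for every function $g(\ell)$,

$$
\mathrm{var}(g)\le T\,\mathcal E(g),\qquad \mathcal E(g)=\frac1k\sum_{h:n_h>0}E\{\mathrm{var}(g\mid\ell_{-h})\}.
$$

Let $\mathcal T_n$ be the supremum of $T$ over all $H$ and all counts with total $n$.

**Theorem 1.** *Let $\sigma\in(0,1)$ and $\alpha>-\sigma$.*

*(i) If $\sigma$ is regular, then $\mathcal V_n\to0$, $\mathcal I_n\to0$ and $\mathcal T_n=\mathcal O(n^5)$ as $n\to\infty$.*

*(ii) If $\sigma$ is irregular, then*

$$
\liminf_{n\to\infty}\mathcal V_n>0,\qquad\liminf_{n\to\infty}\mathcal I_n>0,\qquad\liminf_{n\to\infty}n^{-1}\log\mathcal T_n>0.
$$

The data used for part (ii) are simple. All occupied cells, with at most one exception, have the same count, and a suitable proportion of the cells is empty. The posterior distribution of the mass of the empty cells then divides itself between separated values. One further observation in an empty cell changes the odds between them by a factor bounded away from one.

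*Remark 1.* The exponential bound uses only that $L$ changes by a bounded amount at each step. It therefore also applies to the random-scan Chinese restaurant sampler, which reseats one observation at a time, as in Teh (2006). Exact sampling through $V$ avoids this computational difficulty, but it cannot affect $\mathcal V_n$ or $\mathcal I_n$.

## 4 Location of the transition

Both alternatives of Theorem 1 occur. On most of the parameter range a strict form of regularity holds, and it restores the rates in (1).

**Theorem 2.** *Let $\sigma\le4/5$. Then $d_m(c)\ge1/2$ for all $m\ge1$ and $c>0$, so that $\sigma$ is regular. There is a constant $C$, depending only on $(\sigma,\alpha)$, such that*

$$
\mathcal V_n+\mathcal I_n\le C/n,\qquad n\ge1.
$$

*Moreover, the density (5) is log-concave whenever $k\ge4$, and the relaxation time is at most $5n$ whenever $k\ge8$.*

Lijoi et al. (2019) report on empirical grounds that $V$ is easy to simulate by rejection. By Theorem 2, the universal generators for log-concave densities (Devroye, 1986, Chapter VII) apply up to and including the value $\sigma=0.8$ of their simulation study.

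**Theorem 3.** *Every $\sigma\in[13/14,1)$ is irregular.*

The failure of concentration can be as severe as is possible for a random variable with values in $[0,1]$.

**Proposition 1.** *For every fixed $\alpha>-1$, one has $\lim_{\sigma\to1}\liminf_{n\to\infty}\mathcal V_n=1/4$.*

Thus, after arbitrarily many observations, the posterior may give about even odds to the empty cells carrying almost all of the mass and to their carrying almost none.

*Remark 2.* Theorem 1 holds for every $\sigma$, but we have not determined which alternative applies when $4/5<\sigma<13/14$. Nor have we proved that the regular values form an interval.

## 5 Sensitivity to the number of atoms

The transition is not confined to specially arranged counts. Suppose that the data are uniformly distributed over $K$ cells and that the prior allows for $H>K$ cells.

**Proposition 2.** *Let $\sigma\ge13/14$. There are an integer $\lambda\ge1$ and constants $t>1$ and $0<u_-<u_+$ with the following property. Let $n=\lambda K$ observations be independent and uniform on $\{1,\dots,K\}$, let $B=\{K+1,\dots,H\}$, and let $K\to\infty$ with $H/K\to t'$. Then, in probability,*

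$$
\begin{aligned}
\mathrm{pr}\{\pi_B\ge(t'-1)u_+\mid\mathbf n\}&\to1\qquad\text{if }1<t'<t,\\
\mathrm{pr}\{\pi_B\le(t'-1)u_-\mid\mathbf n\}&\to1\qquad\text{if }t'>t.
\end{aligned}
$$

Two values of $H$ whose ratio is arbitrarily close to one can therefore give, on the same data, posterior distributions that are a fixed distance apart. As $H/K$ crosses $t$, adding superfluous cells makes their total mass fall abruptly.

## A Supplementary material

### Background and notation

Constants $C$ depend only on $(\sigma,\alpha)$. Let $D$ denote $c\,\mathrm d/\mathrm dc$, or equivalently $v\,\mathrm d/\mathrm dv$ when $c=v/H$. Set $s_m=\mu_m-c$ and $r_m=m-\sigma s_m$. From (2) and the definitions,

$$
D\log Q_m=\mu_m,\qquad D\mu_m=\tau_m,\qquad Ds_m=s_m-d_m,\qquad Q_{m+1}=r_mQ_m.
$$

We write $s_B=\sum_{h\in B}s_{n_h}(V/H)$, define $\mu_B,\tau_B,d_B$ likewise, and omit the subscript when $B$ contains all cells. With $b=|B|/H$ one has $s_B=\mu_B-bV$.

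Let $S$ be positive stable, with $E(e^{-uS})=e^{-u^\sigma}$, and let $\Lambda=c^{1/\sigma}S$. Differentiating $e^{-cu^\sigma}$ repeatedly and using (2) gives

$$
e^{-c}Q_m(c)=E(\Lambda^me^{-\Lambda}).\tag{6}
$$

We rely on three classical results.

First, $S$ has the law of $(A/Z)^{\varepsilon/\sigma}$, where $Z$ is standard exponential and $A>0$ is independent of $Z$ (Kanter, 1975).

Second, let $\Phi(x)$ be the value of the density of $\log S$ at $-\sigma^{-1}\log x$. This is a bounded, continuous and positive function, and by Pollard (1946)

$$
\Phi(x)=\frac1\pi\sum_{j\ge1}a_j(\varepsilon)x^j,\qquad a_j(\varepsilon)=\frac{\Gamma(1+j-j\varepsilon)}{j!}\sin(\pi j\varepsilon).\tag{7}
$$

By (6), $e^{-c}Q_m(c)/\Gamma(m)=E\{\Phi(cG_m^{-\sigma})\}$ with $G_m\sim\mathrm{Ga}(m,1)$. The law of large numbers then gives

$$
e^{-c}Q_m(c)/\Gamma(m)\to\Phi(x)\qquad\text{if }m\to\infty\text{ and }c/m^\sigma\to x>0.\tag{8}
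$$

Third, a density $e^{-\phi}$ on an interval, with $\phi''>0$, satisfies $\mathrm{var}(F)\le E(F'^2/\phi'')$ (Brascamp and Lieb, 1976). For (5) one has $v^2\phi''=\beta-1+d$. Whenever this is everywhere positive,

$$
\mathrm{var}\{F(V)\}\le E\left\{\frac{(DF)^2}{\beta-1+d}\right\}.\tag{9}
$$

### Preliminary lemmas

**Lemma 1.** *For every $\sigma$ and all data, $E(d)\le Ck$, $E(s^2)\le Ck$ and $E(s_B^2)\le Ck^2$.*

*Proof.* Let $m\ge1$ and $y=c^{1/\varepsilon}$. Then $\Lambda$ has the law of $\{A/(Z/y)\}^{\varepsilon/\sigma}$, and $Z/y$ is exponential with rate $y$. By (6), $e^{-c}Q_m(c)/y$ is the Laplace transform, at $y$, of a nonnegative function. It is therefore decreasing and log-convex in $y$. Since $y\,\mathrm d/\mathrm dy=\varepsilon D$, these properties read $\varepsilon s_m\le1$ and $\varepsilon^2Ds_m\ge\varepsilon s_m-1$. Equivalently,

$$
s_m\le1/\varepsilon,\qquad d_m\le\varepsilon^{-2}-\sigma s_m/\varepsilon.\tag{10}
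$$

For empty cells, $s_0=-c$ and $d_0=0$. Summing gives $d\le k\varepsilon^{-2}-\sigma s/\varepsilon$ and $s-k/\varepsilon\le s_B\le k/\varepsilon$.

The density of $\log V$ has logarithmic derivative $\beta+s$. Integration by parts, with no boundary terms because $\beta+k>0$, gives $E(s)=-\beta$ and $\mathrm{var}(s)=-E(Ds)=\beta+E(d)$. The three bounds follow in turn. ∎

**Lemma 2.** *Let $\sigma$ be regular and let $r=r_{n_i}(V/H)$. Then $|D\log r|\le\varepsilon^{-2}$, and*

$$
\mathrm{var}(\pi_B)\le C\,\frac{n+\mathrm{var}(s_B)}{n^2},\tag{11}
$$

$$
\big|E(\pi_B\mid\mathbf n+e_i)-E(\pi_B\mid\mathbf n)\big|\le\frac Cn\left[1+\min\left\{k,\ \frac{\mathrm{sd}(s_B)\,\mathrm{sd}(r)}{E(r)}\right\}\right].\tag{12}
$$

*Proof.* We have $r_0=\sigma c$, so $D\log r_0=1$. For $m\ge1$, $r_m\ge\varepsilon+\sigma c$. By regularity and (10), $Dr_m=\sigma(c-\tau_m)$ lies between $-1/\varepsilon$ and $\sigma c$. This proves the first claim.

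Given $\ell$, the variable $R_B$ in (4) has mean $b$ and variance $\varepsilon b(1-b)/(a+1)$, where $a=\alpha+\sigma L$ (Carlton, 2002). Replacing it by a $\mathrm{Beta}\{ab,a(1-b)\}$ variable can only increase the variance of $\pi_B$. It also turns $\pi_B$ into a beta variable whose parameters sum to $\alpha+n$. Hence, for every $\sigma$,

$$
E(\pi_B\mid\ell)=\frac{n_B+b\alpha-\sigma X}{\alpha+n},\qquad\mathrm{var}(\pi_B\mid\ell)\le\frac1{4(\alpha+n+1)},\qquad X=\ell_B-bL.\tag{13}
$$

Under regularity, $\mathrm{var}(X\mid V)\le\tau\le\mu\le n$. Since $E(X\mid V)=s_B-bs$, Lemma 1 gives (11).

From (13) and $E(V)=\beta+E(L)$ we get $(\alpha+n)E(\pi_B)=n_B-\sigma E(s_B)$. Marking the enlarged sample with a plus sign,

$$
(\alpha+n+1)\{E^+(\pi_B)-E(\pi_B)\}=I(i\in B)-E(\pi_B)-\sigma\{E^+(s_B^+)-E(s_B)\}.
$$

By Lemma 1, the last difference is at most $Ck$ in absolute value. Moreover, $Q_{m+1}=r_mQ_m$ implies $f^+=rf/E(r)$ and $s_B^+=s_B+I(i\in B)D\log r$. The same difference therefore equals

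$$
I(i\in B)\,E^+(D\log r)+\mathrm{cov}(s_B,r)/E(r),
$$

and (12) follows. ∎

Call a sequence $x$ log-concave at $l$ if $x(l)^2\ge x(l-1)x(l+1)$. The next lemma is a local form of an argument of Kurtz (1972).

**Lemma 3.** *Let $x\ge0$ be positive and log-concave at $l-1$ and at $l$. Let $u,w$ be affine functions that are nonnegative on $[l-1,l+1]$. Then $\tilde x(j)=u(j)x(j)+w(j)x(j-1)$ is log-concave at $l$.*

*Proof.* With $\rho=x(l)/x(l-1)$, one has $x(j)\le x(l)\rho^{j-l}$ for $l-2\le j\le l+1$, with equality at $l-1$ and $l$. Thus $\tilde x(j)\le x(l)\rho^{j-l}\{u(j)+w(j)/\rho\}$ for $|j-l|\le1$, with equality at $l$. The right side is log-concave at $l$. ∎

**Lemma 4.** *For every $\sigma$, every $m\ge1$ and every $t\in(0,1]$, the polynomial $Q_m'-tQ_m$ has exactly one positive zero.*

*Proof.* Put $x_m(l)=l!\,\mathscr C(m,l)$ and $\Delta_m(l)=x_m(l)-x_m(l-1)$. By (2),

$$
\begin{aligned}
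x_{m+1}(l)&=(m-\sigma l)x_m(l)+\sigma l\,x_m(l-1),\\
\Delta_{m+1}(l)&=(m-\sigma l)\Delta_m(l)+\sigma(l-1)\Delta_m(l-1).
\end{aligned}
$$

We claim that $x_m$ is log-concave at each $l\in\{1,\dots,m\}$ with $\Delta_m(l)\le0$. Equivalently, the ratios $\rho_l=x_m(l)/x_m(l-1)$, for $1\le l\le m+1$, are nonincreasing once they are at most one.

Let $m_0$ be the least $m\ge1$ with $m\ge\sigma(m+1)$. For $m\le m_0$, induction shows that $\Delta_m(l)>0$ for $1\le l\le m$. Indeed, in a step from $m<m_0$ to $m+1$, the only negative coefficient occurs at $l=m+1$, where it multiplies $\Delta_m(m+1)<0$. The claim is thus vacuous for $m\le m_0$.

Assume the claim for some $m\ge m_0$, and let $\Delta_{m+1}(l)\le0$. The case $l=m+1$ is trivial and $l=1$ cannot occur, so let $2\le l\le m$. Then $\Delta_m(l)\le0$ or $\Delta_m(l-1)\le0$, and by the induction hypothesis $\rho_l\le1$ in both cases. Hence $\rho_{l+1}\le\rho_l$. Also $\rho_l\le\rho_{l-1}$, trivially if $\rho_{l-1}>1$ and by the hypothesis otherwise. Lemma 3 now proves the claim for $m+1$.

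The coefficients of $Q_m'-tQ_m$ are $\{x_m(l+1)-tx_m(l)\}/l!$, for $0\le l\le m$. By the claim they change sign exactly once, and Descartes' rule of signs applies. ∎

### Proof of Theorem 1

*Part (i): concentration and influence.* Fix $\eta\in(0,1)$. If $k\le\eta n$, Lemmas 1 and 2 bound both the variance and the influence by $C(n^{-1}+\eta)$. It suffices to show that both tend to zero uniformly over data with $k>\eta n$.

For such data $\eta n\le L\le n$. Since $V\mid\ell\sim\mathrm{Ga}(\beta+L,1)$, each positive or negative moment of $V/n$ is uniformly bounded for large $n$, and $\mathrm{pr}(\eta n/2\le V\le2n)\to1$ uniformly. Together with $|D\log r|\le\varepsilon^{-2}$, the moment bounds show that $\mathrm{sd}(r)/E(r)$ is bounded.

The functions $\mu_B$ and $\mu-\mu_B$ are nondecreasing in $V$, so they have nonnegative covariance and $\mathrm{var}(\mu_B)\le\mathrm{var}(\mu)=\mathrm{var}(s+V)$. Hence $\mathrm{var}(s_B)\le C\{n+\mathrm{var}(V)\}$. By Lemma 2, it remains to prove that $\mathrm{var}(V/n)\to0$ uniformly.

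Choose $v_0\in[k,n]$ at which $\mu=v_0$. The density of $y=V/v_0$ is proportional to $y^{\beta-1}e^{-J(y)}$, where

$$
J(y)=\sum_hJ_{n_h}(v_0/H,y),\qquad J_m(c,y)=(y-1)\mu_m(c)-\log\frac{Q_m(yc)}{Q_m(c)}.
$$

For $m\ge1$, the function $\log Q_m$ is concave, analytic and not affine. So $J_m(c,\cdot)$ is convex and vanishes only at $y=1$, where it has its minimum. As $c\to0$ and $c\to\infty$, $J_m(c,y)$ tends to $y-1-\log y$ and to $m(y-1-\log y)$ respectively. Thus $\inf_cJ_m(c,y)>0$ for $y\ne1$.

At least $\eta n/2$ occupied cells have counts at most $2/\eta$. For each $\zeta\in(0,1)$ there is therefore $\kappa>0$, free of the data, such that $J(y)\ge\kappa n$ whenever $|y-1|\ge\zeta$. On the other hand, Jensen's inequality gives $J(y)\le n(y-1-\log y)\le1$ on $[1,1+n^{-1/2}]$. Consequently

$$
\mathrm{pr}(|y-1|\ge\zeta,\ \eta/2\le y\le2/\eta)=\mathcal O(n^{1/2}e^{-\kappa n}).
$$

Hence $V/v_0\to1$ in probability, uniformly, and the moment bounds give $\mathrm{var}(V/n)\to0$.

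*Part (i): mixing.* We condition on $V$, following the approach of Bauerschmidt and Bodineau (2019) to spin systems. Suppose that $\mathrm{var}\{F(V)\}\le\gamma E\{(DF)^2\}$ for smooth $F$. For $F=E(g\mid V)$ one has $DF=\mathrm{cov}(g,L\mid V)$, so that

$$
(DF)^2\le\tau\,\mathrm{var}(g\mid V)\le n\,\mathrm{var}(g\mid V).
$$

Given $V$, the Efron–Stein inequality applies to the independent variables $\ell_h$. Therefore

$$
\begin{aligned}
\mathrm{var}(g)&\le(1+\gamma n)E\{\mathrm{var}(g\mid V)\}\\
&\le(1+\gamma n)\sum_hE\{\mathrm{var}(g\mid\ell_{-h},V)\}\le(1+\gamma n)k\,\mathcal E(g).
\end{aligned}\tag{14}
$$

If $\beta\ge2$, then (9) allows $\gamma=1$, and $T\le n(n+1)$.

If $\beta<2$, compare (3) with the same law at $\beta=2$. Their ratio is proportional to $\Gamma(\beta+L)/\Gamma(2+L)$, whose maximum is at most $Cn^3$ times its minimum. Both $\mathrm{var}(g)$ and $E\{\mathrm{var}(g\mid\ell_{-h})\}$ are infima of expected squares. The two relaxation times therefore differ by a factor of at most $Cn^3$, as in Holley and Stroock (1987). This gives $\mathcal T_n=\mathcal O(n^5)$.

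*Part (ii).* Choose $m$ and $c^*$ with $d_m(c^*)<0$, and set $g_t(c)=\log Q_m(c)-tc$ for $t>0$. The maximizers of $g_t$ solve $\mu_m(c)=tc$, so they are finitely many and lie in $[1/t,m/t]$. The continuous function

$$
t\mapsto\sup_{c\le c^*}g_t(c)-\sup_{c\ge c^*}g_t(c)
$$

is negative for $t<1/c^*$ and positive for $t>m/c^*$. Fix a zero $t$ of it. Since $g_t''(c^*)>0$, the set $\mathcal M$ of maximizers of $g_t$ excludes $c^*$ and has points on both sides of it. Lemma 4 then forces $t>1$.

Write $n=mK+j$ with $0\le j<m$. Give count $m$ to $K$ cells and count $j$ to one cell. Let $B$ consist of the other $H-K-1$ cells, which are empty. The density of $c=V/H$ is proportional to

$$
c^{\beta-1}Q_j(c)\exp\{Kg_{H/K}(c)\},
$$

an expression that makes sense for real $H>0$. If $H/K\to t'>0$, Laplace's method shows that the complement of any neighbourhood of the maximizers of $g_{t'}$ has exponentially small probability. These maximizers are at most $\min\mathcal M$ if $t'>t$, and at least $\max\mathcal M$ if $t'<t$.

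For large $n$, continuity in $H$ therefore provides a real $H^*$ with $\mathrm{pr}(c>c^*)=1/2$ and $H^*/K\to t$. Take $H=\lceil H^*\rceil$, which exceeds $K+1$ for large $n$ because $t>1$. Rounding tilts the density by $e^{-uc}$ for some $u\in[0,1)$. Since $\max\mathcal M\le m/t$,

$$
\tfrac12e^{-m/t}-o(1)\le\mathrm{pr}(c>c^*)\le\tfrac12.\tag{15}
$$

We have $E\{(V-\beta-L)^2\}\le\beta+n$, so $(V-L)/n\to0$ in probability. Since $n_B=\ell_B=0$ and $b\to1-1/t$, (13) gives

$$
\pi_B-\sigma(t-1)c/m\to0\quad\text{in probability}.\tag{16}
$$

The variable $c$ concentrates near $\mathcal M$, so (15) and (16) imply $\liminf\mathrm{var}(\pi_B)>0$.

For $i\in B$, Bayes' theorem and the symmetry of the cells in $B$ give

$$
E(\pi_B\mid\mathbf n+e_i)=\frac{E(\pi_B\pi_i)}{E(\pi_i)}=\frac{E(\pi_B^2)}{E(\pi_B)}\ge E(\pi_B)+\mathrm{var}(\pi_B).
$$

Hence $\liminf\mathcal I_n>0$.

Finally, let $g=I(L>c^*H)$, whose variance is bounded away from zero by (15). One step of the sampler changes $L$ by less than $m$, so $\mathcal E(g)\le\mathrm{pr}(|L-c^*H|\le m)$. Fix a closed neighbourhood of $c^*$ disjoint from $\mathcal M$. Given any $\ell$ with $|L-c^*H|\le m$, the variable $c$ falls in this neighbourhood with probability at least $1/2$ for large $n$. The neighbourhood has exponentially small probability, so $\mathcal E(g)$ is exponentially small. ∎

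### Proof of Theorem 2

Here $\varepsilon\ge1/5$. We first show that $d_m\ge1/2$. Let $Y$ have probabilities $z_l\propto\mathscr C(m,l)c^l$.

If $m\le3$, then $1\le Y\le3$, so $\tau_m\le(\mu_m-1)(3-\mu_m)\le\mu_m-3/4$.

If $m=4$, the numbers $\sigma^{-l}\mathscr C(4,l)$ are $\varepsilon(1+\varepsilon)(2+\varepsilon)$, $\varepsilon(4+7\varepsilon)$, $6\varepsilon$ and $1$. In the identity

$$
2d_4-1=\sum_{i,j}z_iz_j\{i+j-1-(i-j)^2\},
$$

the only negative contributions are $-2z_1z_3$ and $-10z_1z_4$. They are offset by $3z_2^2$ and $6z_2z_3$ respectively, because for $\varepsilon\ge1/5$

$$
(4+7\varepsilon)^2\ge4(1+\varepsilon)(2+\varepsilon),\qquad18\varepsilon(4+7\varepsilon)\ge5(1+\varepsilon)(2+\varepsilon).
$$

If $m\ge5$, we claim that $w_m(l)=\Gamma(l+1/2)\mathscr C(m,l)$ is log-concave in $l$. The numbers $\sigma^{-l}\mathscr C(5,l)$ are

$$
\varepsilon(1+\varepsilon)(2+\varepsilon)(3+\varepsilon),\quad5\varepsilon(1+\varepsilon)(2+3\varepsilon),\quad5\varepsilon(2+5\varepsilon),\quad10\varepsilon,\quad1.
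$$

For $m=5$ the claim thus amounts to

$$
\frac{5(1+\varepsilon)}{3+\varepsilon}\cdot\frac{(2+3\varepsilon)^2}{(2+\varepsilon)(2+5\varepsilon)}\ge\frac53,\qquad
\frac{2+5\varepsilon}{2+2\varepsilon}\cdot\frac{2+5\varepsilon}{2+3\varepsilon}\ge\frac75,\qquad
\frac{20\varepsilon}{2+5\varepsilon}\ge\frac97.
$$

In the first inequality the two factors are at least $5/3$ and $1$. The other two left sides increase with $\varepsilon$, and they equal $75/52$ and $4/3$ at $\varepsilon=1/5$. By (2),

$$
w_{m+1}(l)=(m-\sigma l)w_m(l)+\sigma(l-1/2)w_m(l-1).
$$

Both coefficients are nonnegative on $[1,m+1]$ when $m\ge5$ and $\sigma\le4/5$. Lemma 3 therefore proves the claim by induction.

It follows that $\rho(l)=c\,w_m(l+1)/w_m(l)$ is nonincreasing on $\{1,\dots,m\}$. Since $(l+1/2)z_{l+1}=\rho(l)z_l$, every function $g$ satisfies

$$
E\{(Y-1/2)g(Y)\}=z_1g(1)/2+E\{\rho(Y)g(Y+1)\}.
$$

Taking $g=1$ gives $E\{\rho(Y)\}\le\mu_m-1/2$. Taking $g(l)=l-\mu_m$, as in the usual proof that ultra log-concave laws are underdispersed, gives

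$$
\tau_m\le E\{\rho(Y)\}+\mathrm{cov}\{\rho(Y),Y\}\le\mu_m-1/2.
$$

We have shown that $d\ge k/2$. Hence $\beta-1+d>0$ for $k\ge4$, and (5) is log-concave.

For $k\ge8$ we have $\beta-1+d\ge d/2\ge k/4$. By (9) we may take $\gamma=4/k$ in (14), and $T\le k+4n\le5n$. Furthermore, $Ds_B=s_B-d_B$ with $0\le d_B\le d$. By (9) and Lemmas 1 and 2,

$$
\mathrm{var}(s_B)\le4E\left(\frac{s_B^2+d^2}d\right)\le\frac8kE(s_B^2)+4E(d)\le Ck,\qquad
\mathrm{var}(r)\le\frac{4}{\varepsilon^4k}E(r^2).
$$

For $k\ge8\varepsilon^{-4}$, the second bound gives $\mathrm{sd}(r)/E(r)\le Ck^{-1/2}$, so the right sides of (11) and (12) are at most $C/n$. For $k<8\varepsilon^{-4}$ the same conclusion follows directly from Lemmas 1 and 2. ∎

### Proof of Theorem 3

If $\sigma$ were regular, (8) would make $\Phi$ log-concave. For each $\varepsilon\le\varepsilon_0=1/14$ we find $x>0$ such that

$$
(\log\Phi)''(x)>0,\qquad\Phi'(x)>0.\tag{17}
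$$

*A reference distribution.* To four decimals, the coefficients $a_1(\varepsilon_0),\dots,a_{13}(\varepsilon_0)$ in (7) are

$$
\begin{gathered}
0.2163,\ 0.3819,\ 0.4795,\ 0.5131,\ 0.4957,\ 0.4433,\ 0.3713,\\
0.2926,\ 0.2166,\ 0.1494,\ 0.0940,\ 0.0513,\ 0.0205.
\end{gathered}
$$

Let $q^0$ be the law on $\{1,\dots,13\}$ proportional to $a_j(\varepsilon_0)(2/3)^j$. Direct summation shows that its mean $\bar\mu$ lies in $(3.13,3.15)$ and that its variance exceeds $3.56$.

*Comparison.* Let $\psi$ be the digamma function. For real $j\in[1,13]$,

$$
\log\frac{a_j(\varepsilon)}{a_j(\varepsilon_0)}=\int_\varepsilon^{\varepsilon_0}\{j\,\psi(1+j-ju)-\pi j\cot(\pi ju)\}\,\mathrm du.
$$

The function $y\psi(1+y)$ is increasing and convex for $y\ge1/2$, and so is $-y\cot y$ on $(0,\pi)$. Thus $a_j(\varepsilon)/a_j(\varepsilon_0)$ is increasing and log-convex in $j$.

Let $q$ be the law proportional to $a_j(\varepsilon)x^j$ on the integers $1\le j<1/\varepsilon$, and let $M$ be its normalizing sum. At $x=2/3$ its mean is at least $\bar\mu$, by the monotone likelihood ratio. As $x\to0$ its mean tends to one. Choose $x\le2/3$ for which the mean equals $\bar\mu$.

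By log-convexity, $\{j:q_j<q_j^0\}$ is an interval of integers. Some monic quadratic in $j$ therefore has a nonnegative product with $q_j-q_j^0$ for every $j$. Summing over $j$ shows that $q$ has at least the variance of $q^0$; this is the comparison argument of Whitt (1985). Hence

$$
\sum_jq_j\{(j-\bar\mu)^2-j\}>0.4.\tag{18}
$$

*The remaining terms.* The law $q$ is log-concave, because both $\log\sin(\pi j\varepsilon)$ and

$$
\log\{\Gamma(1+j-j\varepsilon)/j!\}=-\int_0^\varepsilon j\,\psi(1+j-ju)\,\mathrm du
$$

are concave in $j$. Its hazard rate is thus at least $q_1$, so that $\bar\mu\le1/q_1$. Also $a_1(\varepsilon)/(\pi\varepsilon)$ decreases on $(0,\varepsilon_0]$ and exceeds $0.96$ at $\varepsilon_0$. Therefore $M\ge\bar\mu\,a_1(\varepsilon)x\ge3\pi\varepsilon x$.

For $j\ge1/\varepsilon$ one has $\Gamma(1+j-j\varepsilon)\le\Gamma(j)$ and $|\sin(\pi j\varepsilon)|\le\pi\varepsilon(j-14)$. Setting $\omega_j=a_j(\varepsilon)x^j/M$ for all $j\ge1$, we obtain

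$$
\sum_{j\ge1/\varepsilon}j^2|\omega_j|\le\frac13\sum_{j\ge15}j(j-14)\left(\frac23\right)^{j-1}=38\left(\frac23\right)^{13}<0.2.\tag{19}
$$

Let $N_0$, $N_1$ and $N_2$ be the sums over all $j\ge1$ of $\omega_j$, $\omega_j(j-\bar\mu)$ and $\omega_j\{(j-\bar\mu)^2-j\}$. By (18) and (19), $N_0>0.99$, $|N_1|<0.02$ and $N_2>0.2$. Termwise differentiation of (7) gives

$$
x^2(\log\Phi)''(x)=\frac{N_0N_2-N_1^2}{N_0^2}>0,\qquad\frac{x\Phi'(x)}{\Phi(x)}=\bar\mu+\frac{N_1}{N_0}>0,
$$

which is (17). ∎

### Proof of Proposition 1

Fix $m\ge5$ and let $\varepsilon\to0$. By (2), $\mathscr C(m,m)\to1$, $\mathscr C(m,1)\sim(m-2)!\,\varepsilon$, and $\mathscr C(m,l)=\mathcal O(\varepsilon)$ for $l<m$. With $\delta^{m-1}=\mathscr C(m,1)$, the coefficients of $\delta^{-m}Q_m(\delta y)$ thus converge to those of $y+y^m$.

A law on $\{1,m\}$ with mean $\mu$ has variance $(\mu-1)(m-\mu)$, which exceeds $\mu$ when $2\le\mu\le m-2$. Since $\mu_m$ is increasing, it follows for small $\varepsilon$ that $d_m(c)<0$ whenever $2\le\mu_m(c)\le m-2$.

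In the proof of Theorem 1(ii), choose $c^*$ with $\mu_m(c^*)=m/2$. Then $c^*=\mathcal O(\delta)$ and $t\ge1/c^*\to\infty$. Points of $\mathcal M$ satisfy $d_m\ge0$. So $tc=\mu_m(c)$ is below $2$ at those to the left of $c^*$ and above $m-2$ at those to the right. By (15) and (16),

$$
\liminf_{\sigma\to1}\ \liminf_{n\to\infty}\mathcal V_n\ge\tfrac14(1-4/m)^2.
$$

Since $m$ is arbitrary and $\mathcal V_n\le1/4$, the result follows. ∎

### Proof of Proposition 2

By (17), there are equally spaced points $x_1<x_2<x_3$ with $\Phi(x_2)<\Phi(x_3)$ and $\Phi(x_2)^2<\Phi(x_1)\Phi(x_3)$. Let $N$ be Poisson with mean $\lambda$, put $c_i=x_i\lambda^\sigma$, and define

$$
G(c)=E\log\{Q_N(c)/Q_N(c_2)\}.
$$

The logarithm is bounded in absolute value by $N|\log(c/c_2)|$. Call $N$ typical if $|N-\lambda|\le\lambda^{2/3}$. The probability of the complement decays faster than any power of $\lambda$. By (8), as $\lambda\to\infty$,

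$$
G(c_i)-(c_i-c_2)\to\log\{\Phi(x_i)/\Phi(x_2)\}.
$$

For large $\lambda$ we thus have $2G(c_2)<G(c_1)+G(c_3)$, so $c_2$ does not maximize $G(c)-tc$ for any $t$.

For typical $N$, the function $e^{-c}Q_N(c)$ is unimodal by Lemma 4 and is larger at $c_3$ than at $c_2$. It therefore increases on $(0,c_2]$. For every $N$, its logarithm on $(0,c_2]$ exceeds its logarithm at $c_2$ by at most $c_2$. Hence, for large $\lambda$,

$$
\sup_{c\le c_2}\{G(c)-c\}\le-c_2+o(1)<G(c_3)-c_3.
$$

Fix an integer $\lambda$ with both properties. Since $1-e^{-\lambda}\le DG\le\lambda$, the maximizers of $G(c)-tc$ exist and lie to the left of $c_2$ for large $t$. At $t=1$ they lie to its right. As in the proof of Theorem 1(ii), some $t>1$ yields two maximizers $c_-<c_2<c_+$.

As $K\to\infty$, the empirical distribution of $n_1,\dots,n_K$ converges in probability to the law of $N$, and the two have the same mean. Therefore

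$$
K^{-1}\sum_{h\le K}\log\{Q_{n_h}(c)/Q_{n_h}(c_2)\}\to G(c)
$$

in probability, locally uniformly in $c$. With posterior probability tending to one, $c=V/H$ lies in $[k/(2H),2n/H]$, and the endpoints of this interval have positive finite limits. By (5) and Laplace's method, $c$ concentrates near the maximizers of $G(c)-t'c$. These are at least $c_+$ if $t'<t$ and at most $c_-$ if $t'>t$.

As in (16), $\pi_B-\sigma(t'-1)c/\lambda\to0$ in probability. Any constants with $\sigma c_-/\lambda<u_-<u_+<\sigma c_+/\lambda$ therefore have the stated property. ∎
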